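# The Limit of the Leveling Algorithm for Concave Functions on a Continuous Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leveling algorithm estimates the slopes of a concave function from sample gradients, and on a fixed grid it converges to the true slopes. Its update needs no grid, and we ask what it learns without one. We take bounded gradients, uniformly sampled states and step sizes proportional to $k^{-\gamma}$. If $\gamma>1/2$, the algorithm stalls. If $0<\gamma\le 1/2$ and a mild nondegeneracy condition holds, it converges almost surely to a deterministic function, which we characterize. This function is correct for symmetric gradient noise, but not in general. In the newsvendor problem, a small stockout probability $p$ is learned as a number of order $\sqrt p$. A randomized sign update removes the bias.

**Keywords:** Stochastic gradient methods, concave functions, leveling algorithm, Hammersley process

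Suppose that a divisible resource is to be allocated by solving

$$\max_{s\in[0,1]}\quad F(s)=E[f(s,\xi)],$$

where $f(\cdot,\xi)$ is concave and each experiment reveals one slope of one realization of $f$. The leveling algorithm of Topaloglu & Powell (2003) smooths the observation into the estimate at the sampled state. It then gives the same value to every slope that would otherwise violate concavity. On a finite grid with distinct true slopes, they show that the second operation eventually stops occurring, so it has no influence on the limit.

The algorithm can be run directly on the interval, with each sampled state becoming a breakpoint. The situation is then reversed. No state is sampled twice, and everything learned about a given state comes from the operation that restores concavity. It is natural to ask whether the algorithm still converges, and to what.

The convergence results that we know for this family of methods concern finitely many states. This includes the same update applied to monotone functions (Papadaki & Powell (2003), Jiang & Powell (2015)) and related methods for concave functions (Powell, Ruszczyński & Topaloglu (2004), Nascimento & Powell (2009)).

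The closest work on the continuous dynamics is in probability. When all corrections are upward, the update is that of Hammersley's process (Hammersley (1972), Aldous & Diaconis (1995)) with random weights (Cator & Pimentel (2012)). That theory rests on a last passage formula, which is lost when corrections have both signs. Scaling limits have been obtained for other monotone systems (Rezakhanlou (2001), Bahadoran, Guiol, Ravishankar & Saada (2006)). A scaling limit would not answer our question, however, since the limiting speed might vanish over a whole range of levels.

In this paper, we answer the question for bounded gradients, uniform sampling and step sizes $ak^{-\gamma}$. For $0<\gamma\le1/2$, under the nondegeneracy condition A.4 below, the estimate at all but countably many states converges to a functional $T$ of the distribution of the sample gradient at that state. The functional returns the center of a symmetric distribution, but it differs from the mean of every asymmetric two-point distribution. For $\gamma>1/2$, which is the range allowed by the usual condition $\sum_k\alpha_k^2<\infty$, the algorithm stalls.

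Section 1 describes the algorithm and section 2 proves convergence. Section 3 quantifies the bias, treats $\gamma>1/2$ and gives a consistent modification.

## 1 Basic Notation

Let $v(s,\xi)$ be a slope of $f(\cdot,\xi)$ at $s$, so that $v(\cdot,\xi)$ is nonincreasing. We write $\mu_s$ for its distribution, $q_s$ for its quantile function and $v(s)$ for its mean. The translate of a measure $\mu$ by $r$ is denoted by $\mu+r$. Figure 1 gives the algorithm. Its approximation of $F(s)-F(0)$ at iteration $k$ is $\hat F^k(s)=\int_0^s\hat v^k(y)\,dy$.

> **Step 0.** Choose a nonincreasing function $\hat v^1$ on $[0,1]$ and set $k=1$.
>
> **Step 1.** Sample $s_k$ and $\xi_k$, and compute $z_k=(1-\alpha_k)\hat v^k(s_k)+\alpha_k v(s_k,\xi_k)$.
>
> **Step 2.** Set
> $$\hat v^{k+1}(s)=\begin{cases}\max\{\hat v^k(s),z_k\}&\text{if } s<s_k\\ z_k&\text{if } s=s_k\\ \min\{\hat v^k(s),z_k\}&\text{if } s>s_k.\end{cases}$$
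> Increase $k$ by one and return to step 1.

Figure 1: The leveling algorithm without a grid

Starting from a constant, the first $k$ iterations give the same estimate at $s$ as the discrete algorithm fed with the same observations, on any grid that separates $s,s_1,\ldots,s_k$. Figure 1 is therefore also the fine grid limit of the discrete algorithm.

A numerical example suggests where a bias can come from. Let $\hat v^k(s)=1-s$, $s_k=0.8$ and $\alpha_k=0.1$. An observation of $1$ gives $z_k=0.28$ and adds a triangle of area $0.0032$ under the graph. An observation of $0$ gives $z_k=0.18$ and removes a triangle of area $0.0002$. If these observations have probabilities $0.2$ and $0.8$, the estimate at $s_k$ is correct and its expected change is zero. The expected change in area is nevertheless $0.00048$.

## 2 Convergence on a Continuous Domain

We use the following assumptions.

**A.1.** $|v(s,\xi)|\le M$ and $|\hat v^1(s)|\le M$ for a constant $M>0$.

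**A.2.** The pairs $(s_k,\xi_k)$ are independent, $s_k$ is uniform on $[0,1]$, and $\xi_k$ is a copy of $\xi$ independent of $s_k$.

**A.3.** $\alpha_k=ak^{-\gamma}$ with $0<a\le1$ and $0<\gamma\le1/2$.

**A.4.** If $s<s'$, then $q_s(u-)\ge q_{s'}(u+)$ for all $u\in(0,1)$.

Concavity already gives $q_s\ge q_{s'}$, so A.4 only restricts common jumps of the quantile functions. It holds whenever the support of every $\mu_s$ is an interval. It also holds in the newsvendor problem when the distribution function of the demand is strictly increasing on $[0,1]$.

### 2.1 The Proof Technique

We work with nondecreasing functions, such as $\hat v^k(1-\cdot)$. Near a state $s$ where the estimate is close to $r$, the corrections divided by $\alpha_k$ have approximately the distribution $\mu_s-r$. We model this by a spatially homogeneous process.

Let $\nu$ be a measure on $[-H,H]$ with total mass at most $\Lambda$. Take a Poisson process of points $(x,t,w)$ with intensity $dx\,dt\,\nu(dw)$ on $[0,L)\times(0,\infty)\times[-H,H]$, and repeat it in $x$ with period $L$. We call $w$ the *mark* of the point. At time $t$, the point replaces a nondecreasing function $h:\mathbb R\to\mathbb R$ by

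$$y\mapsto\begin{cases}\max\{h(y),\,h(x_-)+w\}&\text{if } w\ge0\\ \min\{h(y),\,h(x_+)+w\}&\text{if } w<0,\end{cases}\tag{1}$$

where $x_-\le y$ and $x_+\ge y$ are the nearest copies of $x$ on either side of $y$. We call the resulting process $h_t$ the *periodic process*. Unless stated otherwise, $h_0(x)=x$, in which case the distribution of $h_t(x)-x$ does not depend on $x$.

The update (1) preserves order and commutes with the addition of constants. Also $|h_t(x)-x-h_t(0)|\le L$, by periodicity. Hence $t\mapsto E[h_t(0)]$ is additive up to an error of $L$, and the speed

$$c_L(\nu)=\lim_{t\to\infty}E[h_t(0)]/t$$

exists. For a probability measure $\mu$ with bounded support, we define

$$T(\mu)=\sup\Big\{r:\ \limsup_{L\to\infty}c_L(\mu-r)\ge0\Big\}.\tag{2}$$

We need a robust form of positive speed. We say that $\nu$ *rises* if there are $\lambda,\tau>0$ and $\sigma\in(0,1/2]$ such that, for every sufficiently large period, the process started from $h_0(x)=x-\sigma|x|$ satisfies

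$$E\big[e^{-\lambda h_{j\tau}(0)}\big]\le e^{-j},\qquad j=0,1,2,\ldots\tag{3}$$

The reflection $h\mapsto-h(-\,\cdot)$ reverses the signs of the marks. We say that $\nu$ *falls* if its image under $w\mapsto-w$ rises. By Jensen's inequality, $\liminf_L c_L(\nu)>0$ if $\nu$ rises, and $\limsup_Lc_L(\nu)<0$ if $\nu$ falls.

For probability measures $\nu_1,\nu_2$ with bounded quantile functions $q^{(1)},q^{(2)}$, we write $\nu_1\prec\nu_2$ if, for some $\epsilon>0$,

$$q^{(2)}(u)\ge q^{(1)}(u')+\epsilon\quad\text{whenever } u,u'\in(0,1)\text{ and } u'\le u+\epsilon.\tag{4}$$

The argument has two steps.

1. If $\nu_1\prec\nu_2$, then $\nu_2$ rises or $\nu_1$ falls. (Lemmas 2.5 and 2.6, and proposition 2.1)

2. If the corrections made below a level $r$ dominate a rising distribution, then the algorithm climbs to $r$. (Proposition 2.2)

The first step combines a finite size criterion with a small change of intensities. This is the sprinkling strategy of percolation theory (Grimmett & Marstrand (1990)); see Bodineau & Teixeira (2015) for a criterion for interfaces in random media. The second step uses a touching function, as in Barles & Souganidis (1991).

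Throughout, $C$ denotes constants that may depend on $H$, $\Lambda$ and other fixed parameters, but not on the period, the time or the scale $n$.

### 2.2 Properties of the Periodic Process

**Property 2.1** *The process $h_t$ can only increase if we increase $h_0$, increase a mark, add a positive point or delete a negative point. Consequently, $c_L$ is monotone in the stochastic order on probability measures, and a probability measure that dominates a rising one also rises. Multiplying $\nu$ by a positive constant only changes the time scale.*

A *chain* is a set of points with distinct times whose locations are monotone in time. Let $\ell(I,t)$ be the largest size of a chain in $I\times[0,t]$.

**Property 2.2** *For $t'\le t$,*
$$\inf_{x\ge y}\{h_0(x)-H\ell([y,x],t)\}\le h_{t'}(y)\le\sup_{x\le y}\{h_0(x)+H\ell([x,y],t)\}.$$
*In the lower bound, we may count only the negative points and replace $H$ by a bound on their absolute marks.*

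The first property is immediate from (1). For the upper bound in the second, delete the negative points and trace the value at $y$ back through the updates that produced it. These updates form a chain. The lower bound is symmetric.

**Lemma 2.1** *For every period, the following hold.*

*(i) $P\{\ell(I,t)\ge m\}\le2e^{-m}$ whenever $m\ge5\sqrt{\Lambda|I|t}$.*

*(ii) If $h_0(x)-x/2$ is nondecreasing, then for all $y$ and all $r\ge0$,*
$$P\Big\{\sup_{t'\le t}|h_{t'}(y)-h_0(y)|>C(t+1)+r\Big\}\le Ce^{-r/H}.$$

**Proof:** Part (i) is the classical first moment bound. A chain contains at most one copy of each Poisson point. For integer $m$, the expected number of chains of size $m$ is therefore at most
$$2(\Lambda|I|t)^m/(m!)^2\le2(e^2/25)^m\le2e^{-m}.$$

By property 2.2, the displacement in (ii) is at most $\sup_{j\ge1}\{H\ell([y-j,y+j],t)-(j-1)/2\}$. Apply (i) with $m=(25\Lambda H^2t+r+j/2)/H$ and sum over $j$. $\square$

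Let $\nu^\theta$ be obtained by multiplying $\nu$ by $e^\theta$ on the positive marks and by $e^{-\theta}$ on the negative marks. The next bound does not deteriorate with the number of points. It is in the spirit of the inequalities for Poisson functionals in Wu (2000), and we prove it directly.

**Lemma 2.2** *Let $\theta>0$ and $\lambda=\theta/H$. For every initial function and all $t,y$,*
$$E_\nu\big[e^{\lambda h_t(y)}\big]\le e^{\lambda E_{\nu^\theta}[h_t(y)]},\qquad E_\nu\big[e^{-\lambda h_t(y)}\big]\le e^{-\lambda E_{\nu^{-\theta}}[h_t(y)]}.$$

**Proof:** Let $G(t',h)$ be the expectation of $h_t(y)$ under $\nu^\theta$, given $h_{t'}=h$. Let $d(x,w)$ be the change in $G(t',h)$ caused by applying (1) to $h$. It has the sign of $w$, and $|d|\le H$. The jump rate is finite, and the backward equation reads $\partial_{t'}G=-\iint d\;dx\,\nu^\theta(dw)$. Under $\nu$, the process $e^{\lambda G(t',h_{t'})}$ therefore has drift
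$$e^{\lambda G}\iint\big(e^{\lambda d}-1-\lambda d\,e^{\theta\,\mathrm{sgn}\,w}\big)\,dx\,\nu(dw).$$
Since $|\lambda d|\le\theta$, the integrand is nonpositive by the mean value theorem. Comparing the times $0$ and $t$ gives the first inequality. The second follows by reflection. $\square$

For an integer $n$, let $u_n(t,\nu)=E[h_t(0)]$ for the process with period $n^4$ and $h_0(x)=x$. Let $\psi(x)=x-\frac12(|x|-n^4)^+$.

**Lemma 2.3** *Let $n$ be sufficiently large, $t\le n$ and $L\ge n^4$. The process $g$ with period $L$ and $g_0=\psi$ satisfies $E[g_t(0)]\ge u_n(t,\nu)-1$.*

**Proof:** Let $h$ be the process defining $u_n$. Give $g$ and $h$ the same points in $J=[-n^4/2,n^4/2)$, and put $K=n^{5/4}$. By lemma 2.1 and a union bound over integer locations, the following event has probability at least $1-e^{-n}$: we have $\ell(J,n)\le n^{2.6}$, and both $|h_{t'}(y)-y|$ and $|g_{t'}(y)-y|$ are at most $K$ for all $y\in J$ and $t'\le n$. We work on this event.

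Call $y\in J$ *bad* when $h(y)>g(y)$. Initially no location is bad. Suppose $y$ becomes bad because a point located at $x\le y$ raises $h(y)$. After the update, $h$ is constant on $[x,y]$, so $[x,y]\cap J$ has length at most $2K$. If $x\in J$, the same point acts on $g$, so $x$ was bad just before. The case where $g(y)$ is lowered is symmetric.

Thus, if $0$ is bad at time $t$, we can go backward in time from $0$ through points of $J$, in steps of length at most $2K$, until we are within $2K$ of an endpoint of $J$. The successive records toward that endpoint form a chain of size at least $n^4/(4K)-1>n^{2.6}$, which is impossible.

Hence $P\{h_t(0)>g_t(0)\}\le e^{-n}$. Both variables have second moment at most $Cn^2$ by lemma 2.1, and the Cauchy–Schwarz inequality finishes the proof. $\square$

We next give a formula for the speed. For a nondecreasing $h$ with $h(x+L)=h(x)+L$, let $m_b(r)$ be the length of $\{x:r<h(x)\le r+b\}$, and define

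$$Q(b)=\int_0^L m_b(r)^2\,dr=\int_0^L\!\!\int_{\mathbb R}\big(b-|h(y)-h(x)|\big)^+\,dy\,dx.\tag{5}$$

The two expressions agree by Fubini's theorem and periodicity. The second shows that $Q$ is convex and increasing, with $Q(0)=0$. The first, together with $\int_0^Lm_b=bL$ and $m_{b+b'}(r)=m_b(r)+m_{b'}(r+b)$, gives

$$Q(b)\ge b^2L,\qquad \sqrt{Q(b+b')}\le\sqrt{Q(b)}+\sqrt{Q(b')},\qquad Q(b')\le\lceil b'/b\rceil^2Q(b).\tag{6}$$

For a functional $\Phi$ of $h$, we write $\langle\Phi\rangle_t=t^{-1}\int_0^tE[\Phi(h_{t'})]\,dt'$.

**Lemma 2.4** *For $L\ge H$,*
$$c_L(\nu)=\frac1{2L}\lim_{t\to\infty}\Big\langle\int\mathrm{sgn}(w)\,Q(|w|)\,\nu(dw)\Big\rangle_t.\tag{7}$$
*The functional $T$ is finite and monotone, and $T(\mu+r)=T(\mu)+r$. If $\mu$ is symmetric, then $T(\mu)$ is its center.*

**Proof:** A positive point at $x$ increases $\int_0^Lh$ by $\int_x^\infty(w-h(y)+h(x))^+dy$. The integral of this over $x\in[0,L)$ is $Q(w)/2$. Negative points are symmetric. Since $E\int_0^Lh_t=L^2/2+LE[h_t(0)]$, we obtain (7).

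Let $\tilde Q(w)=\mathrm{sgn}(w)Q(|w|)$, let $\zeta$ be symmetric about zero and let $\delta>0$. Averaging over $\zeta$ and using the convexity of $Q$,
$$E[\tilde Q(\zeta+\delta)]=\tfrac12E[\tilde Q(\zeta+\delta)-\tilde Q(\zeta-\delta)]\ge Q(\delta)\ge\delta^2L.$$
So the speed is at least $\delta^2/2$ for marks $\zeta+\delta$, and at most $-\delta^2/2$ for marks $\zeta-\delta$. This identifies $T$ on symmetric distributions. Monotonicity and the translation rule follow from (2) and property 2.1. Finiteness follows by comparison with point masses. $\square$

### 2.3 Convergence Proof

We first show that a very small advance at one large scale forces linear growth.

**Lemma 2.5** *Fix $\nu$ and $\theta>0$. If $u_n(t,\nu)\ge(\log n)^{4/3}$ for a sufficiently large $n$ and some $t\le n$, then $\nu^\theta$ rises.*

**Proof:** Put $\lambda=\theta/H$, $\sigma=n^{-4}$ and $u=u_n(t,\nu)$. Run the process under $\nu^\theta$ with any period $L\ge n^4$.

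For a nondecreasing $g$ and an integer $i$, let $m=\inf_{i'\in\mathbb Z}\{g(i+i')-\psi(i')\}$. Then $g(i+x)\ge m+\psi(x)-3/2$ for all real $x$. By property 2.1 and lemmas 2.2 and 2.3, the process started from $g$ satisfies
$$E\big[e^{-\lambda g_t(i)}\big]\le e^{-\lambda(m+u-3)}\le e^{-\lambda(u-3)}\sum_{i'}e^{-\lambda(g(i+i')-\psi(i'))}.$$
Now start from $h_0(x)=x-\sigma|x|$ and let $Z_j(i)=E[e^{-\lambda(h_{jt}(i)-i)}]$. The Markov property gives
$$Z_{j+1}(i)\le e^{-\lambda(u-3)}\sum_{i'}e^{-\lambda(|i'|-n^4)^+/2}\,Z_j(i+i').$$
For large $n$,
$$e^{-\lambda(u-3)}\sum_{i'}e^{\lambda\sigma|i'|-\lambda(|i'|-n^4)^+/2}\le Cn^4e^{-\lambda u}\le e^{-1}.$$
Induction yields $Z_j(i)\le e^{-j+\lambda\sigma|i|}$. Taking $i=0$ gives (3) with $\tau=t$. $\square$

The next lemma is the center of the proof. If the process barely moves for a range of parameters, then lemma 2.2 prevents it from developing large jumps. Every value is then overwritten many times. This makes the process sensitive to a shift of the marks, contradicting the assumption that it barely moves.

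**Lemma 2.6** *Let $\nu$ be a probability measure with finite support disjoint from $[-\epsilon,\epsilon]$, where $0<\epsilon\le1$. Put $\nu_{\theta,\delta}=(\nu+\delta)^\theta$ and $D=(\log n)^{4/3}$. For every sufficiently large $n$ there is $t\le n$ such that*
$$u_n(t,\nu_{\epsilon,\epsilon})\ge D\quad\text{or}\quad u_n(t,\nu_{-\epsilon,-\epsilon})\le-D.$$

**Proof:** By reflection, we may assume that $\nu$ has a positive atom. Let $H$ bound all the marks involved, and write $u(t,\theta,\delta)=u_n(t,\nu_{\theta,\delta})$. If the conclusion fails, property 2.1 gives
$$|u(t,\theta,\delta)|\le D\qquad\text{for all } t\le n,\ |\theta|\le\epsilon,\ |\delta|\le\epsilon.\tag{8}$$
We derive a contradiction in four steps.

[1] *Choice of the parameters.* Define the *backward path* as follows. Start at location $0$ at time $n$, and go back to the last update that changed the value at the current location. Jump to the location of the point that caused the change, and continue until time $0$. Let $N$ be the number of jumps. Then $h_n(0)$ equals the final location of the path plus the sum of its $N$ marks.

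Fix $\theta$ and the points, and vary $\delta$. There are finitely many possible paths. Each gives an affine function of $\delta$ whose slope is its number of jumps. Since $h_n(0)$ is continuous in $\delta$, its derivative is $N$, except possibly where two distinct such functions meet. By (8),
$$\int_{-\epsilon/2}^{\epsilon/2}E[N]\,d\delta\le2D.$$

Let $\beta=(\log n)^{-2/3}$ and $\Delta_t=u(t,\theta+\beta,\delta)-u(t,\theta-\beta,\delta)\ge0$. By (8), $\int_{-\epsilon/2}^{\epsilon/2}\Delta_t\,d\theta\le4\beta D$. Markov's inequality now gives a pair $(\theta,\delta)\in[-\epsilon/2,\epsilon/2]^2$ for which
$$E[N]\le6D/\epsilon,\qquad\frac1n\sum_{t=0}^{n-1}\Delta_t\le12\beta D/\epsilon.\tag{9}$$
We use this pair from now on.

[2] *Large jumps are often absent.* Let $K=(\log n)^{3/4}$ and $W=(\log n)^3$. Call $t\in\{0,\ldots,n-1\}$ *good* if
$$h_t(j+1)-h_t(j-1)\le K\qquad\text{for all integers } |j|\le W+1.$$
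By (9), at least half of these times satisfy $2+\Delta_t\le K/3$. For such a time, lemma 2.2 with parameter $\beta$ bounds the probability of not being good by
$$CWe^{-\beta K/(3H)}=o(1),$$
since $\beta K=(\log n)^{1/12}$. The expected number of good times is thus at least $(1/2-o(1))n$. With probability at least $1/3-o(1)$, there are at least $n/4$ good times.

Next use (8), lemma 2.2 with parameter $\epsilon/2$, and a union bound over integer times and the integer locations in one period. With probability $1-o(1)$,
$$|h_t(y)-y|\le(\log n)^2\qquad\text{for all real } y\text{ and all integers } t\le n.\tag{10}$$

[3] *Values are often overwritten.* Let $m=\lfloor2K/\epsilon\rfloor+1$. Let $S_{t,j}$ be the event that $[j-1,j+1]\times(t,t+1)$ contains exactly $m$ points, that all are positive and located in $[j-1,j)$, and that their locations increase with time. This event is independent of the history up to time $t$. Its probability is at least $C^{-m}/(m!)^2\ge n^{-1/4}$.

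Suppose that $t$ is good, $|j|\le W+1$ and $S_{t,j}$ occurs. We claim that $h(y)$ changes during $(t,t+1)$ for every $y\in[j,j+1]$. Suppose it does not. A negative point acting on $[j-1,y]$ lies to the right of $j+1$. Since it does not lower $h(y)$, it lowers no value on $[j-1,y]$. The $m$ positive points then raise $h(y)$ to at least $h_t(j-1)+m\epsilon/2>h_t(j+1)$. This is a contradiction, and the claim follows.

List the good times in order and divide them into consecutive groups of size $\lceil\sqrt n\rceil$. For a given group and a given $j$, the probability that the group is completed without $S_{t,j}$ occurring at any of its times is at most $(1-n^{-1/4})^{\sqrt n}$. By a union bound, with probability $1-o(1)$ this happens for no group and no $|j|\le W+1$.

[4] *The backward path is long.* With probability at least $1/4$, the conclusions of [2] and [3] hold together. There are then at least $\sqrt n/5$ complete groups.

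The values of $h$ along the backward path differ from $h_n(0)$ by at most $HN$. If $HN\le W-2(\log n)^2$, then (10) places the path in $[-W,W]$ at all integer times. Between its jumps, the path stays at a location whose value does not change. By [3], it must therefore jump during the time spanned by the unit intervals of each complete group. These spans are disjoint, so $N\ge\sqrt n/5$.

In either case $N\ge(\log n)^3/(2H)$ for large $n$. Hence $E[N]\ge(\log n)^3/(8H)$, which contradicts (9). $\square$

**Proposition 2.1** *If $\nu_1\prec\nu_2$, then $\nu_2$ rises or $\nu_1$ falls.*

**Proof:** Let (4) hold with $\epsilon_0$. Round the function
$$u\mapsto\sup\{q^{(1)}(u'):u'\le u+\epsilon_0/2\}+\epsilon_0/2$$
to the nearest element of $\frac{\epsilon_0}4(\mathbb Z+\frac12)$. The result is a quantile function of a probability measure $\nu$ with finite support avoiding zero, and $\nu_1\prec\nu\prec\nu_2$.

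Take $\epsilon$ small. By lemma 2.6, together with lemma 2.5 and its reflection, either $\nu_{2\epsilon,\epsilon}$ rises or $\nu_{-2\epsilon,-\epsilon}$ falls. After normalization, these two measures are obtained from $\nu$ by moving each atom by $\epsilon$ and changing its probability by $O(\epsilon)$. For small $\epsilon$, the first is therefore dominated by $\nu_2$ and the second dominates $\nu_1$. Property 2.1 completes the proof. $\square$

We now return to the interval. To *level* a nondecreasing function $h$ at $x$ to the value $z$ means to set $h(x)=z$, and to replace $h$ by $\min\{h,z\}$ on the left of $x$ and by $\max\{h,z\}$ on the right. This operation is monotone in both $h$ and $z$.

**Proposition 2.2** *Assume A.3, and let $\nu$ be a rising probability measure. Let $(x_k,\omega_k)$ be independent pairs, with $x_k$ uniform on $[0,1]$ and $\omega_k$ independent of $x_k$ with distribution $\nu$. Let $h^k$ be uniformly bounded nondecreasing functions on $[0,1]$, where $h^{k+1}$ is obtained by leveling $h^k$ at $x_k$ to $h^k(x_k)+w_k$, and $|w_k|\le C\alpha_k$. Suppose that, for some $x_*\in(0,1)$, $r\in\mathbb R$ and $\epsilon>0$,*
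$$w_k\ge\alpha_k(\omega_k+\epsilon)\qquad\text{whenever } x_k\ge x_*\text{ and } h^k(x_k)\le r.\tag{11}$$
*Then a.s. $\underline h(y):=\liminf_kh^k(y)\ge r$ for all $y\in(x_*,1)$.*

**Proof:** [1] *A lower bound by a line can be improved.* We show that there are $\kappa,\kappa'>0$ with the following property. Let $y\in(x_*,1)$, $0<\Delta<y-x_*$ and $l(x)=b+\rho(x-y)$, where $\rho>0$, $\rho^2\Delta\le\kappa'$ and $l(y+\Delta)<r$. Then, almost surely,
$$h^k\ge l\text{ on }[y-\Delta,y+\Delta]\cap[0,1]\text{ for all large }k\quad\Longrightarrow\quad\underline h(y)\ge b+\kappa\rho\Delta.\tag{12}$$

Let the iterations occur at the arrival times of an independent Poisson process of rate one. Take $\lambda,\tau,\sigma$ from (3). For a large integer $n$, put
$$\alpha=an^{-\gamma},\qquad R=\rho\Delta/\alpha,\qquad j=\lfloor\eta R\rfloor,$$
where $\eta>0$ is chosen below. Measure heights from $b$ in units of $\alpha$, locations from $y$ in units of $\alpha/\rho$, and time in units of $\rho/\alpha$. The window becomes $[-R,R]$, the line becomes $l(x)=x$, and the points have unit intensity. Write $\tilde h$ for the rescaled algorithm.

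Consider the interval of rescaled length $j\tau$ that ends at the original time $n$. On this interval, run the periodic process $g$ with period $2R$ from $g_0(x)=x-\sigma|x|$, using the points $x_k$ in the window with marks $\omega_k$. If the window extends beyond the original location $1$, use independent points in that part.

By lemma 2.1(ii), we can choose $\eta$, depending only on $\nu$, so that
$$g(-R)\le-R\quad\text{and}\quad g(R)\le R\qquad\text{throughout the interval},\tag{13}$$
except with probability $Ce^{-R/C}$. By (3), $g_{j\tau}(0)\ge j/(2\lambda)$ except with probability $e^{-j/2}$. Since $R$ is proportional to $n^\gamma$, both statements hold a.s. for all large $n$.

The original length of the time interval is at most
$$\eta\tau\rho^2\Delta\,n^{2\gamma}/a^2\le\eta\tau\kappa' n/a^2.$$
This is where we use $\gamma\le1/2$. By the strong law of large numbers, if $\kappa'$ is small, then for all large $n$ every step size in the interval satisfies $H|\alpha_k-\alpha|\le\epsilon\alpha_k$. Thus $w_k\ge\alpha\omega_k$ whenever (11) applies.

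Assume the hypothesis of (12), so that $\tilde h(x)\ge x$ on the window throughout the interval. We check that every update preserves $g\le\tilde h$ on the part of the window where $\tilde h$ is defined.

- At a sample inside the window, $\tilde h$ is leveled to a value of at least $g(x_k)+\omega_k$. If $h^k(x_k)\le r$, this follows from $w_k\ge\alpha\omega_k$. Otherwise, the new value is at least $(r-b-C\alpha_k)/\alpha$, which exceeds $R+H$ for large $n$.
- A sample outside the window can lower $\tilde h$ only from the right. It lowers it to a value of at least $R$, because $\tilde h(R)\ge R$ afterward. By (13), $g\le R$ on the window.
- The periodic copies and the added points can raise $g$ on this part of the window only from the left of $-R$. By (13), they raise it to at most $-R\le\tilde h$.

Consequently, the value of the algorithm at $y$ at time $n$ is at least $b+\alpha j/(2\lambda)$. A.s. there are $O(\log n)$ iterations between the times $n$ and $n+1$, and they change this value by $o(1)$. This proves (12) with $\kappa=\eta/(2\lambda)$.

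[2] *Touching from below.* Work on the event that (12) holds for all rational $y,\Delta,b,\rho$. Suppose that $\underline h(y_0)<r$ for some $y_0\in(x_*,1)$. Choose a smooth function $\varphi$ on $\mathbb R$ with
$$\varphi'>0,\qquad\varphi<r,\qquad\varphi(x_*)<\inf\underline h,\qquad\varphi(y_0)>\underline h(y_0).$$
Let $m=\inf_{[x_*,1]}(\underline h-\varphi)<0$. Since $\underline h$ is nondecreasing, there are rational $y_i\in(x_*,1)$ with $\underline h(y_i)-\varphi(y_i)\to m$. They stay away from $x_*$.

Fix a small rational $\Delta$. For each $i$, Taylor's theorem gives a rational line $l$, with slope between $\varphi'(y_i)/2$ and $2\varphi'(y_i)$, such that
$$l<m+\varphi\ \text{ on }[y_i-\Delta,y_i+\Delta],\qquad l(y_i)\ge m+\varphi(y_i)-C_\varphi\Delta^2.$$
Here $C_\varphi$ depends only on $\varphi$. On the part of this window in $[0,1]$, the function $\underline h$ exceeds $l$ by a positive constant. Since each $h^k$ is monotone, checking finitely many locations shows that $h^k\ge l$ there for all large $k$. Now (12) gives
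$$\underline h(y_i)-\varphi(y_i)\ge m-C_\varphi\Delta^2+\tfrac12\kappa\Delta\min_{[0,1]}\varphi'.$$
For small $\Delta$, this contradicts the choice of the $y_i$. $\square$

We can now identify the limit of the algorithm.

**Theorem 2.1** *Assume A.1–A.4. Almost surely,*
$$\hat v^k(s)\to T(\mu_s)$$
*at every $s\in(0,1)$ where the nonincreasing function $s\mapsto T(\mu_s)$ is continuous, and $\hat F^k(s)\to\int_0^sT(\mu_y)\,dy$ uniformly on $[0,1]$. If every $\mu_s$ is symmetric, this limit is $F(s)-F(0)$.*

**Proof:** We first note that
$$\mu_{s'}-\epsilon\prec\mu_s\qquad\text{for all } s<s'\text{ and }\epsilon>0.\tag{14}$$
Otherwise, there are $u_i'\le u_i+1/i$ with $q_s(u_i)<q_{s'}(u_i')-\epsilon+1/i$. A limit point of the $u_i$ in $(0,1)$ contradicts A.4. A limit point at $0$ or $1$ contradicts $q_s\ge q_{s'}$.

Let $0<s_0<s'<1$ and $r+2\epsilon<T(\mu_{s'})$. By (2), the measure $\mu_{s'}-r-2\epsilon$ does not fall. By (14) and proposition 2.1, $\mu_{s_0}-r-\epsilon$ rises. Apply proposition 2.2 with
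$$h^k(x)=\hat v^k(1-x),\qquad x_*=1-s_0,\qquad\omega_k=v(s_0,\xi_k)-r-\epsilon.$$
Condition (11) holds because $v(\cdot,\xi_k)$ is nonincreasing. Hence $\liminf_k\hat v^k(s)\ge r$ for $0<s<s_0$.

Next let $0<s'<s_0<1$ and $r-2\epsilon>T(\mu_{s'})$. Then $\mu_{s'}-r+2\epsilon$ does not rise, so $\mu_{s_0}-r+\epsilon$ falls. Apply proposition 2.2 to $h^k=-\hat v^k$, with $x_*=s_0$, level $-r$ and $\omega_k=r-\epsilon-v(s_0,\xi_k)$. Hence $\limsup_k\hat v^k(s)\le r$ for $s_0<s<1$.

Letting $s_0,s',r,\epsilon$ range over the rationals proves convergence at the continuity points. Bounded convergence gives the statement about $\hat F^k$, and lemma 2.4 gives the last statement. $\square$

## 3 The Bias of the Limit and the Role of the Step Sizes

In the newsvendor problem with unit price and cost $c_0\in(0,1)$, we have $f(s,\xi)=\min\{s,\xi\}-c_0s$ and $v(s,\xi)=1_{\{\xi>s\}}-c_0$. The true slope is $p(s)-c_0$, where $p(s)=P\{\xi>s\}$ is the stockout probability. Let $\Theta(p)$ be the value of $T$ at the Bernoulli distribution with mean $p$. If $p(\cdot)$ is strictly decreasing, the limiting slope in theorem 2.1 is $\Theta(p(s))-c_0$.

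**Theorem 3.1** *We have $\Theta(p)>p$ for $0<p<1/2$, $\Theta(1/2)=1/2$, and $\Theta(p)<p$ for $1/2<p<1$. There is an absolute constant $\kappa_0>0$ such that*
$$\kappa_0\sqrt p\le\Theta(p)\le\sqrt{p/(1-p)}\qquad\text{for all } p\in(0,1).\tag{15}$$

**Proof:** At a level $b\in(0,1)$, the marks are $\bar b=1-b$ with probability $p$ and $-b$ with probability $\bar p=1-p$. The integral in (7) is $pQ(\bar b)-\bar pQ(b)$.

By (6), $Q(\bar b)\le Q(b)/b^2$. If $b^2>p/\bar p$, it follows that $c_L\le(p-\bar pb^2)/2<0$. This proves the upper bound in (15). The lower bound is proved in the appendix. The value at $1/2$ follows from lemma 2.4.

Now let $p<1/2$. We find $b>p$ at which $c_L$ is bounded below by a positive constant for all large $L$. This proves $\Theta(p)>p$, and by reflection $\Theta(1-p)<1-p$.

Fix $p_1\in(p,1/2)$. Let $b\in[p,p_1]$ and $\eta=\min\{p,1-2p_1\}/3$, and define
$$Z(r)=\min\{m_\eta(r),m_\eta(r+b)\},\qquad\Gamma=\int_0^LZ(r)\,dr,\qquad B=\int_0^Lm_\eta(r)\,m_\eta(r+b)\,dr.$$

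Consider a negative point in the interval $\{x:r+b<h(x)\le r+b+\eta\}$. It moves the values on the part of this interval to its left into $(r,r+\eta]$, and leaves the part to its right unchanged. Afterward, $Z(r)$ is at least the length of the shorter part. The integral of that length over the location of the point is $m_\eta(r+b)^2/4$.

On the other hand, only points with $r-1<h(x)\le r+2$ can change $Z(r)$. They arrive at rate at most $m_3(r-1)$, and each removes at most the current value of $Z(r)$. By the Cauchy–Schwarz inequality and (6), the drift of $\Gamma$ is therefore at least
$$\frac{\bar p}4Q(\eta)-\sqrt{Q(3)B}\ \ge\ \frac{\bar p}8Q(\eta)-CB.$$
Since $0\le\Gamma\le\eta L$, its average drift tends to zero. Using (6) once more,
$$\langle B\rangle_t\ge\kappa\langle Q(b)\rangle_t/b-o(1)\qquad\text{as } t\to\infty,\tag{16}$$
where $\kappa>0$ does not depend on $b\in[p,p_1]$ or on $L$.

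As in (5), $B$ is the double integral of $(\eta-|h(y)-h(x)-b|)^+$. The function $(1-d/\bar b)^+-(1-d/b)^+$ is nonnegative for $d\ge0$, and it is at least $\eta$ when $|d-b|\le\eta$. Hence $B\le Q(\bar b)/\bar b-Q(b)/b$. Together with (16), this gives
$$\langle pQ(\bar b)-\bar pQ(b)\rangle_t\ge\big[(1+\kappa)p\bar b/b-\bar p\big]\langle Q(b)\rangle_t-o(1).$$
The bracket equals $\kappa\bar p$ at $b=p$, so it is positive for some $b>p$. Since $Q(b)\ge b^2L$, formula (7) gives the required bound on $c_L$. $\square$

Rescaling space, height and time in the periodic process shows that $T$ commutes with multiplication by positive constants. Thus $T$ differs from the mean for every asymmetric two-point distribution.

The bias also changes the decision. Suppose that $p(\cdot)$ decreases continuously and strictly from $1$ to $0$. The optimal order has stockout probability $c_0$. For small $c_0$, theorems 2.1 and 3.1 show that every limit point of maximizers of $\hat F^k$ has stockout probability between $c_0^2/(1+c_0^2)$ and $c_0^2/\kappa_0^2$.

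We next show that the range of $\gamma$ in theorem 2.1 cannot be enlarged.

**Proposition 3.1** *Assume A.1 and A.2, and let $\alpha_k=ak^{-\gamma}$ with $0<a\le1$ and $\gamma>1/2$. For every $m\ge1$,*
$$E\Big[\sup_{k\ge m}\|\hat v^k-\hat v^m\|_\infty\,\Big|\,\hat v^m\Big]\le\frac{14Ma\,m^{1/2-\gamma}}{1-2^{1/2-\gamma}}.$$
*In particular, if $\hat v^1\equiv-M$ and $0<\epsilon<1$, then with positive probability $\hat v^k\le-M+\epsilon$ on $[\epsilon,1]$ for all $k$, whatever the function $F$.*

**Proof:** Let $n=2^jm$. During the iterations $n\le k<2n$, each correction has size at most $2Man^{-\gamma}$. By the argument for property 2.2, the displacement over these iterations is at most $2Man^{-\gamma}\ell$, where $\ell$ is the length of the longest monotone subsequence of the $n$ sampled states. We have $P\{\ell\ge i\}\le2n^i/(i!)^2$, so $E[\ell]\le5\sqrt n+2\le7\sqrt n$ as in lemma 2.1. Summing over $j\ge0$ gives the bound.

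With positive probability, $s_1,\ldots,s_{m-1}<\epsilon$, in which case $\hat v^m=-M$ on $[\epsilon,1]$. The last statement follows by taking $m$ large. $\square$

Finally, the bias disappears if upward and downward corrections have the same size. We arrange this by dithering, a classical device in quantization (Roberts (1962)).

**Proposition 3.2** *Assume A.1–A.3. Let $U_k$ be independent uniform variables on $[-2M,2M]$, independent of the samples. Replace the value in step 1 by*
$$z_k=\hat v^k(s_k)+\alpha_k\,\mathrm{sgn}\big(v(s_k,\xi_k)-\hat v^k(s_k)+U_k\big).$$
*Then a.s. $\hat v^k(s)\to v(s)$ at every continuity point of $v$ in $(0,1)$, and $\hat F^k\to F-F(0)$ uniformly.*

**Proof:** The estimates stay in $[-3M-1,3M+1]$. Fix $s_0\in(0,1)$ and $r<v(s_0)$. The variable $\mathrm{sgn}(v(s_0,\xi_k)-r+U_k)$ equals $1$ with some probability $p>1/2$. Let $\omega_k$ be this variable minus $\epsilon$, and let $\nu_2$ be its distribution.

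Choose $p'\in(1/2,p)$. Let $\nu_1$ put mass $p'$ at $1-2\epsilon$ and the remaining mass at $-1-2\epsilon$. Then $\nu_1\prec\nu_2$. For small $\epsilon$, convexity gives $Q(4\epsilon)\le\frac{4\epsilon}{1-2\epsilon}Q(1-2\epsilon)$, so (6) gives
$$Q(1+2\epsilon)\le\Big(1+\sqrt{4\epsilon/(1-2\epsilon)}\Big)^2Q(1-2\epsilon).$$
By (7), $c_L(\nu_1)\ge0$ for all large $L$ once $\epsilon$ is small. So $\nu_1$ does not fall, and $\nu_2$ rises by proposition 2.1. Proposition 2.2 gives $\liminf_k\hat v^k(s)\ge r$ for $0<s<s_0$. The upper bound is symmetric, and we conclude as in theorem 2.1. $\square$

**Remark:** The update depends on the states only through their order. By a change of variable, the results on the slopes extend to independent sampling from any continuous, strictly increasing distribution function on $[0,1]$, and the limit $T(\mu_s)$ is unchanged. We have not obtained a closed form for $T$ or a rate of convergence, and we do not know whether A.4 can be dropped from theorem 2.1.

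## References

Aldous, D. & Diaconis, P. (1995), 'Hammersley's interacting particle process and longest increasing subsequences', *Probability Theory and Related Fields* **103**, 199–213.

Bahadoran, C., Guiol, H., Ravishankar, K. & Saada, E. (2006), 'Euler hydrodynamics of one-dimensional attractive particle systems', *Annals of Probability* **34**, 1339–1369.

Barles, G. & Souganidis, P. E. (1991), 'Convergence of approximation schemes for fully nonlinear second order equations', *Asymptotic Analysis* **4**, 271–283.

Bodineau, T. & Teixeira, A. (2015), 'Interface motion in random media', *Communications in Mathematical Physics* **334**, 843–865.

Cator, E. & Pimentel, L. P. R. (2012), 'Busemann functions and equilibrium measures in last passage percolation models', *Probability Theory and Related Fields* **154**, 89–125.

Grimmett, G. R. & Marstrand, J. M. (1990), 'The supercritical phase of percolation is well behaved', *Proceedings of the Royal Society of London A* **430**, 439–457.

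Hammersley, J. M. (1972), A few seedlings of research, *in* 'Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability', Vol. 1, pp. 345–394.

Jiang, D. R. & Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**, 1489–1511.

Nascimento, J. M. & Powell, W. B. (2009), 'An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem', *Mathematics of Operations Research* **34**, 210–237.

Papadaki, K. P. & Powell, W. B. (2003), A discrete online monotone estimation algorithm, Working paper, London School of Economics.

Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2004), 'Learning algorithms for separable approximations of discrete stochastic optimization problems', *Mathematics of Operations Research* **29**, 814–836.

Rezakhanlou, F. (2001), 'Continuum limit for some growth models II', *Annals of Probability* **29**, 1329–1372.

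Roberts, L. G. (1962), 'Picture coding using pseudo-random noise', *IRE Transactions on Information Theory* **8**, 145–154.

Topaloglu, H. & Powell, W. B. (2003), 'An algorithm for approximating piecewise linear concave functions from sample gradients', *Operations Research Letters* **31**, 66–76.

Wu, L. (2000), 'A new modified logarithmic Sobolev inequality for Poisson point processes and several applications', *Probability Theory and Related Fields* **118**, 427–438.

## A Appendix: Proof of the Lower Bound in Theorem 3.1

We use absolute constants $A,\lambda\ge1$ and a positive integer $R$, all chosen below. Put
$$d=1/\lambda,\qquad\tau=A/(pd),\qquad b=\sqrt p/(10\lambda\sqrt A).$$
The marks are $1-b\ge1/2$ with probability $p$ and $-b$ otherwise. It suffices to show that $c_L\ge0$ for every $L\ge1$.

Consider a time interval $[t,t+\tau]$. For $i\ge-1$, let $\ell_i$ be the largest size of a chain of negative points in $[-d,(i+1)d]$ during this interval. Let $V$ be the event that a positive point falls in $[-d,0]$ during the interval. This event has probability $1-e^{-A}$. The function $h_t$, the event $V$ and the family $\{\ell_i\}$ are independent. We claim that
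$$h_{t+\tau}(0)\ge\inf_{i\ge-1}\Big\{h_t(id)-2b\,\ell_{\max\{i,R\}}+\tfrac12\,1_V\,1_{\{i<R\}}\Big\}.\tag{17}$$

Outside $V$, this follows directly from property 2.2. On $V$, let $t'$ be the time of such a positive point, and apply property 2.2 up to time $t'$. Just after that time,
$$h_{t'}(y)\ge\tfrac12+\inf_{i\ge-1}\{h_t(id)-b\ell_i\}\quad\text{and}\quad h_{t'}(y)\ge\inf_{i\ge\lfloor y/d\rfloor}\{h_t(id)-b\ell_i\}$$
for all $y\ge0$. Apply property 2.2 again from $t'$ to $t+\tau$, using the first bound for $y<Rd$ and the second for $y\ge Rd$. This gives (17).

Since $2\lambda b\le1/2$, lemma 2.1(i) implies
$$E\big[e^{2\lambda b\ell_i}\big]\le3\exp\Big(10\lambda b\sqrt{(i+2)A/p}\Big)=3e^{\sqrt{i+2}}.$$
Let $Z(t)=E[e^{-\lambda h_t(0)}]$. Translation invariance gives $E[e^{-\lambda h_t(id)}]=e^{-i}Z(t)$. By (17),
$$\frac{Z(t+\tau)}{Z(t)}\le3\big(e^{-A}+e^{-\lambda/2}\big)e^{\sqrt{R+2}}\sum_{i\ge-1}e^{-i}+3\sum_{i\ge R}e^{\sqrt{i+2}-i}.$$
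Choose $R$ so that the second term is at most $1/2$. Then choose $A$ and $\lambda$ so that the first term is at most $1/2$. It follows that $Z(j\tau)\le1$, and hence $E[h_{j\tau}(0)]\ge0$, for all $j$. Thus $c_L\ge0$, and the lower bound in (15) holds with $\kappa_0=1/(10\lambda\sqrt A)$. $\square$
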